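\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\Rz}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EX}{\mathbb E_{\mathbf X}}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathrm{Id}}

\title{The price of adaptation in the unweighted norm\\ for regression under common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comte and Neubert proved an oracle inequality for nested generalized least squares estimators when $n$ individuals are measured $J$ times and share a common noise. Their loss is a weighted norm which nearly ignores the level of the regression function. We determine how far such an inequality can be carried over to the ordinary empirical norm. Let $\kappa\asymp n$ be the condition number of the noise covariance, which is assumed known, and let $n\to\infty$. For the Tchebychev basis, a uniform design and Gaussian errors, the smallest factor within which an estimator can match the bias-variance bound is $(\frac12+o(1))\sqrt{\kappa\log\kappa}$, whatever $J$ is. Against the risk of the best projection estimator, the smallest factor is asymptotically between $0.226\sqrt\kappa$ and $\frac14\sqrt\kappa$. It equals $(\frac14+o(1))\sqrt\kappa$ if instead $J=1$ and the errors are symmetric and two-valued. For the Hermite basis and a Gaussian design, the lower bounds hold with an additional factor $4/5$. The upper bounds are attained by two explicit estimators and need no stability condition.
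\end{abstract}

\section{Introduction}

We study the regression model
\begin{equation}\label{model}
Y_{i,j}=b(X_{i,j})+\sqrt\rho\,\varepsilon_{0,j}+\sqrt{1-\rho}\,\varepsilon_{i,j},\qquad 1\le i\le n,\quad 1\le j\le J.
\end{equation}
The design points $X_{i,j}$ are i.i.d.\ with a bounded density $f$ on $A\subset\Rz$. The errors $\varepsilon_{i,j}$, $0\le i\le n$, are i.i.d., centered, of variance $\sigma^2$ and independent of the design. Both $\sigma>0$ and $\rho\in(0,1)$ are known, and $b\in\mathbb L^2(A)$ is to be estimated. The covariance matrix of the noise has condition number
$$\kappa:=1+\frac{n\rho}{1-\rho}.$$

\citet{CN} construct generalized least squares estimators $\widehat b_m$ on nested spaces $S_m$ and select $m$ by penalization. Their Theorem 2 bounds the risk by a numerical constant times the best bias-variance compromise over a collection of stable models, plus a small remainder. The loss is weighted by the inverse of the noise covariance. In this norm the function $1$ has squared length of order $1/n$, so the theorem says little about the level of $b$. The authors discuss this difficulty and work with bases containing no constant function. In their simulations they measure an unweighted error and compare it with that of an oracle.

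This raises the question whether their theorem holds, for some estimator, in the unweighted norm $\|t\|_{n,J}^2:=(nJ)^{-1}\sum_{i,j}t^2(X_{i,j})$. Write $\|t\|_f^2:=\int t^2f$, and let $v_m:=\E\|\widehat b_m-\EX\widehat b_m\|_{n,J}^2$ be the variance of $\widehat b_m$, where $\EX$ is the expectation given the design. For a collection of $D$ models there are two natural benchmarks:
\begin{equation}\label{bench}
\cB(b):=\min_{m\le D}\Big\{\inf_{t\in S_m}\|b-t\|_f^2+v_m\Big\},\qquad
\cO(b):=\min_{m\le D}\E\|\widehat b_m-b\|_{n,J}^2 .
\end{equation}
The first is the unweighted version of the bound of \citet{CN}. The second is the risk of the oracle. The best possible constants are
$$C_\cB:=\inf_{\widetilde b}\sup_{b\in\mathbb L^2(A)}\frac{\E\|\widetilde b-b\|_{n,J}^2}{\cB(b)},\qquad
C_\cO:=\inf_{\widetilde b}\sup_{b\in\mathbb L^2(A)}\frac{\E\|\widetilde b-b\|_{n,J}^2}{\cO(b)},$$
where the infima run over all estimators.

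Converting the theorem of \citet{CN} by equivalence of norms costs a factor $\kappa$. We show that a polynomial loss is unavoidable and that the right exponent is $1/2$. For their Tchebychev basis, a uniform design and Gaussian errors, as $n\to\infty$ with $\rho$ fixed and $J$ arbitrary,
$$C_\cB\sim\tfrac12\sqrt{\kappa\log\kappa},\qquad (0.226-o(1))\sqrt\kappa\le C_\cO\le(\tfrac14+o(1))\sqrt\kappa .$$
The value $\frac14$ is attained for $J=1$ and errors $\pm\sigma$. For their Hermite basis and a Gaussian design, the lower bounds hold up to a factor $4/5$. In particular, repeating the measurements does not lower the order of the price. The upper bounds call for new estimators, since penalizing the generalized least squares contrast can lose a factor of order $n/\log^4n$. They hold for any known invertible covariance and any full-rank design, with Gaussian errors for $\cB$ and eight moments for $\cO$.

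In white noise, ordered linear smoothers can be mimicked within a bounded factor \citep{Kneip}. Optimal remainders for aggregating affine estimators in white noise, under operator norm bounds, are given by \citet{Bellec} and \citet{Peng}. For heteroscedastic errors, \citet{LOY} prove asymptotic optimality of Mallows averaging of generalized least squares estimators. Two nonasymptotic results are closer to our problem. \citet{DS} allow any Gaussian covariance and obtain leading constant one under conditions on the smoothers. Their remainder is proportional to the largest eigenvalue of the covariance. Here it is of order at least $1/J$, which is much larger than the benchmarks in our examples. \citet{SW} treat ordered estimators under a general quadratic loss and point out that the bias need not be monotone. They compete with an index beyond which all bias increments are small, and not with \eqref{bench}. Logarithmic prices of adaptation are classical \citep{Lepski,BL}, and we borrow the change of measure used there. To our knowledge, the orders and constants above are new.

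Section \ref{sec:model} sets the notation and explains how a basis without constants estimates the level. Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:upper} the two estimators. Each theorem is followed by its proof, and the remaining proofs are collected in Section \ref{sec:proofs}. The inequalities taken from the literature are stated in the Appendix.

\section{Model and projection estimators}\label{sec:model}

\subsection{General notation}

Let $N:=nJ$, and stack the data by repetition into $\mathbf X,\mathbf Y\in\Rz^N$. The noise has covariance $\sigma^2\mathbf R$, where $\mathbf R$ has $J$ diagonal blocks $(1-\rho)\Id_n+\rho\mathbf 1_n\mathbf 1_n^\top$. Set
$$s:=\sqrt\kappa,\qquad \omega^2:=\frac{\sigma^2(1-\rho)}{N},\qquad \Gamma:=\frac{\mathbf R}{1-\rho}.$$
We call $t(\mathbf X)/(\omega\sqrt N)$ the \emph{vector} of a function $t$. If $\mu$ is the vector of $b$ and $y:=\mathbf Y/(\omega\sqrt N)$, then given the design
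\begin{equation}\label{vec}
y=\mu+u,\qquad \E u=0,\qquad \Var(u)=\Gamma,\qquad \Id\preceq\Gamma\preceq\kappa\,\Id .
\end{equation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $\langle x,x'\rangle_*:=x^\top\Gamma^{-1}x'$. Thus $|x|_*\le|x|\le s|x|_*$. If $x$ is the vector of $t$ and $\bar t_j:=n^{-1}\sum_it(X_{i,j})$, then
\begin{equation}\label{Q}
\|t\|_{n,J}^2=\omega^2|x|^2,\qquad Q(t):=\omega^2|x|_*^2=\frac1J\sum_{j=1}^J\Big\{\overline{t^2}_j-\Big(1-\frac1\kappa\Big)\bar t_j^{\,2}\Big\}.
\end{equation}
The loss of \citet{CN} is $Q/(1-\rho)$. The constant function $\omega$ has vector $\iota:=\mathbf 1_N/\sqrt N$, with $|\iota|=1$ and $|\iota|_*=1/s$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$, $J$, $m$ or $b$.

\subsection{Projection estimators}

Let $S_m:=\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$ for $1\le m\le D$. We assume that the vectors of $\varphi_1,\dots,\varphi_D$ are almost surely linearly independent. Let $F_m$ be the space of vectors of elements of $S_m$. We identify $F_D$ with $S_D$. Gram--Schmidt orthonormalization for $\langle\cdot,\cdot\rangle_*$ gives $e_1,\dots,e_D$ such that $e_1,\dots,e_m$ span $F_m$. Put
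$$y_k:=\langle y,e_k\rangle_*,\quad \theta_k:=\langle\mu,e_k\rangle_*,\quad \xi_k:=\langle u,e_k\rangle_*,\quad a_k:=|e_k|\in[1,s],\quad V_m:=\sum_{k\le m}a_k^2 .$$
Given the design, the $\xi_k$ are uncorrelated with unit variance. Let $\Pi_m$ be the $*$-orthogonal projection on $F_m$. The vector of $\widehat b_m$ is $\widehat\mu_m:=\Pi_my=\sum_{k\le m}y_ke_k$, and
\begin{equation}\label{risk}
\EX|\widehat\mu_m-\mu|^2=|\mu-\Pi_m\mu|^2+V_m,\qquad v_m=\omega^2\E V_m .
\end{equation}
With $\beta_m:=\min_{x\in F_m}|\mu-x|^2$, we have
\begin{equation}\label{basic}
|x|\le\sqrt{V_m}\,|x|_*\quad(x\in F_m),\qquad |\mu-\Pi_m\mu|_*\le\sqrt{\beta_m},\qquad |\mu-\Pi_m\mu|\le(1+\sqrt{V_m})\sqrt{\beta_m}.
\end{equation}
The first bound is the Cauchy--Schwarz inequality. For the other two, write $\mu-\Pi_m\mu=h-\Pi_mh$ with $\mu-h\in F_m$ and $|h|^2=\beta_m$.

\subsection{About the level}

The lower bounds concern the two bases of \citet{CN}.

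\begin{ass}\label{ass}
The parameter $\rho$ is fixed, $n\to\infty$, $J=J_n\ge1$ is arbitrary, and $\lfloor\sqrt n\rfloor\le D\le nJ$. One of the following holds, where $p$ runs over the polynomials of degree less than $m$.
\begin{itemize}
\item[(T)] The design is uniform on $A=[-1,1]$ and $S_m=\{p(x)(1-x^2)^{1/4}\}$. We set $\gamma:=1$.
\item[(H)] The design is $\mathcal N(0,1)$, $A=\Rz$ and $S_m=\{p(x)e^{-x^2/2}\}$. We set $\gamma:=4/5$.
\end{itemize}
\end{ass}

Linear independence holds in both cases, since the design points are almost surely distinct. Let $g_m$ be the projection of the function $1$ on $S_m$ in $\mathbb L^2(f)$, and set
$$h_m:=1-g_m,\qquad d_m:=\|h_m\|_f,\qquad K_m:=\sup_{t\in S_m\setminus\{0\}}\frac{\|t\|_\infty^2}{\Var t(X_{1,1})}.$$

\begin{lem}\label{lem:bases}
In cases (T) and (H) we have $0<d_m\le d_1<1$ and
$$m\le C/d_m,\qquad \|h_m\|_\infty\le C\log(e/d_m),\qquad K_m\le Cd_m^{-2}\log^2(e/d_m).$$
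Moreover, as $\delta\to\infty$, there is $m=m(\delta)$ such that $\delta^2d_m^2+d_m^{-2}\le(2/\gamma+o(1))\,\delta$.
\end{lem}

\begin{lem}\label{lem:risks}
Under Assumption \ref{ass}, let $m=m_n\le D$ satisfy $d_m^{-2}\le n/\log^4n$. Then:
\begin{itemize}
\item[(a)] $\E V_m\le(1+o(1))(d_m^{-2}+m)$;
\item[(b)] if $m\to\infty$ and $x$ is the vector of $\omega h_m$, then $\E|x-\Pi_1x|^2\le(1+o(1))\,d_m^2$.
\end{itemize}
\end{lem}

Without a model, the level is estimated with variance $\omega^2\kappa\simeq\sigma^2\rho/J$. Within $S_m$, which contains no nonzero constant, the shape of a function determines its level. By (a), the variance then falls to about $\omega^2d_m^{-2}$. The next section shows that this gain cannot be fully kept when the right model is unknown.

\section{Lower bounds}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] If the errors are Gaussian, then $C_\cB\ge(\gamma/2-o(1))\sqrt{\kappa\log\kappa}$.
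\item[(ii)] If the errors are Gaussian, then $C_\cO\ge(c_0\gamma-o(1))\sqrt\kappa$, where $c_0:=e^{-1/3}/\sqrt{10}>0.226$.
\item[(iii)] If $J=1$ and the errors equal $\pm\sigma$ with probability $1/2$ each, then $C_\cO\ge(\gamma/4-o(1))\sqrt\kappa$.
\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Each part uses two functions whose difference is a constant $\omega\delta$, where $\delta\to\infty$ and $\delta=O(\sqrt{n\log n})$. Take $m=m(\delta)$ from Lemma \ref{lem:bases}. Then $d_m^{-2}\asymp\delta$, so $m\to\infty$ and $m\le C\sqrt\delta\le D$ for large $n$. Lemma \ref{lem:risks}(a) gives
\begin{equation}\label{choice}
\E V_1=O(1),\qquad \delta^2d_m^2+\E V_m\le(2/\gamma+o(1))\,\delta .
\end{equation}

In case (H), constants are not in $\mathbb L^2(A)$, and the function $1$ should be read as $\mathbf 1_{[-x_0,x_0]}$, with $g_m$ unchanged. For fixed $n$ and $J$, both benchmarks are positive and continuous on $\mathbb L^2(f)$, because $|\Pi_mx|\le s|x|$. We take $x_0$ so large that they change by a factor $1+o(1)$ and that all design points lie in $[-x_0,x_0]$ with probability $1-o(1)$. On this event the data and the loss are unchanged, so the bounds below are affected only by factors $1+o(1)$.

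Let $\widetilde\mu$ be the vector of an arbitrary estimator.

(i) Put $\ell:=\log\kappa$, fix $a\in(0,1)$, and take $\delta:=as\sqrt\ell$, $b_0:=0$ and $b_1:=\omega\delta$. Using the models $1$ and $m$, we get from \eqref{choice}
$$\cB(b_0)\le C\omega^2,\qquad \cB(b_1)\le(2/\gamma+o(1))\,\omega^2\delta .$$
We may assume that the risk at $b_0$ is at most $s\sqrt\ell\,\cB(b_0)$, since otherwise there is nothing to prove. By Markov's inequality, $\mathcal A:=\{|\widetilde\mu|>s\}$ satisfies $\PP_0(\mathcal A)\le C\sqrt{\ell/\kappa}$. Under $b_1$, the log-likelihood ratio $\log(d\PP_1/d\PP_0)$ has law $\mathcal N(a^2\ell/2,a^2\ell)$. Since $a^2<a<1$,
$$\PP_1(\mathcal A)\le\kappa^{a/2}\,\PP_0(\mathcal A)+\PP_1\Big(\log\frac{d\PP_1}{d\PP_0}>\frac{a\ell}2\Big)\longrightarrow0 .$$
The risk at $b_1$ is therefore at least $(1-o(1))\omega^2(\delta-s)^2\sim\omega^2\delta^2$. Its ratio to $\cB(b_1)$ is at least $(\gamma/2-o(1))\delta$. Let $a\uparrow1$.

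For (ii) and (iii) we take
$$b_0:=-\omega\delta h_m,\qquad b_1:=\omega\delta g_m=b_0+\omega\delta,$$
with vectors $\mu_0$ and $\mu_1$. The first function is small, and we estimate it by $\widehat b_1$. The second lies in $S_m$, and we estimate it by $\widehat b_m$. By \eqref{risk}, Lemma \ref{lem:risks}(b) and \eqref{choice},
$$\cO(b_0)+\cO(b_1)\le(2/\gamma+o(1))\,\omega^2\delta .$$
Hence, if the two risks of every estimator add up to at least $\omega^2\delta^2\phi$, then
\begin{equation}\label{twopoint}
C_\cO\ge(\gamma/2-o(1))\,\delta\phi .
\end{equation}

(ii) Take $\delta:=2\tau s$ with $\tau^2:=2/3$. Given the design, let $p_0,p_1$ be the two densities of $y$. For every $z\in\Rz^N$ we have $p_0|z-\mu_0|^2+p_1|z-\mu_1|^2\ge\delta^2p_0p_1/(p_0+p_1)$. With $Z\sim\mathcal N(0,1)$, and using $\cosh x\le e^{x^2/2}$, we may thus take
$$\phi=\int\frac{p_0p_1}{p_0+p_1}=\frac{e^{-\tau^2/2}}2\,\E\frac1{\cosh(\tau Z)}\ge\frac{e^{-\tau^2/2}}{2\sqrt{1+\tau^2}}.$$
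Then $\delta\phi/2\ge c_0s$, and \eqref{twopoint} gives the claim.

(iii) Take $\delta:=2\sqrt{\kappa-1}$, so that $\omega\delta=2\sigma\sqrt\rho$. The data produced by $b_0$ with $\varepsilon_{0,1}=\sigma$ coincide with those produced by $b_1$ with $\varepsilon_{0,1}=-\sigma$. Each of these events has probability $1/2$, and $|z-\mu_0|^2+|z-\mu_1|^2\ge\delta^2/2$. So \eqref{twopoint} holds with $\phi=1/4$.
\end{proof}

\begin{rem}
The proof is unaffected if the oracle inequality is allowed a remainder $O(\omega^2s)=O(1/(J\sqrt n))$. For $J\le n^2$, this covers remainders of order $\log^3(nJ)/(nJ)$, as in \citet{CN}. The bounds are also not caused by unstable models. Only the models $1$ and $m(\delta)$ are used. In case (T), the left side of their stability condition is $O(m^3d_m^{-2})=O((n\log n)^{5/4})$, so for large $n$ that condition holds when $J=n$, for instance.
\end{rem}

Selection based on the weighted contrast alone can lose much more than Theorem \ref{thm:lower} requires.

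\begin{prop}\label{prop:gls}
Under Assumption \ref{ass}, let $M=M_n\le D$ tend to infinity with $d_M^{-2}\le n/\log^4n$. Let $\widehat m$ minimize $|y-\widehat\mu_m|_*^2+\mathrm{pen}(m)$ over $m\le M$, where the penalty is finite and depends on the data only through the design. Then
$$\sup_{b\in\mathbb L^2(A)}\frac{\E\|\widehat b_{\widehat m}-b\|_{n,J}^2}{\max\{\cB(b),\cO(b)\}}\ge(1-o(1))\,d_M^{-2}.$$
For the largest admissible $M$, the right side is of order $n/\log^4n$.
\end{prop}

\section{Adaptive results}\label{sec:upper}

This section does not use Assumption \ref{ass}. We work conditionally on the design, in model \eqref{vec} with any known $\Gamma$ such that $\Id\preceq\Gamma\preceq\kappa\,\Id$. Probabilities and moment norms $\|\cdot\|_p$ are conditional on the design.

\subsection{Matching the bias-variance bound}

Assume $\kappa\ge e$, and put $\ell:=\log\kappa$ and $\lambda:=\ell^{-1/8}$. We first build a pilot estimator from a mixture of the two contrasts. Let $[x]^2:=|x|^2+s|x|_*^2$, and let $P_m$ be the orthogonal projection on $F_m$ for the norm $[\,\cdot\,]$. With $\pi_m:=5\sqrt{sV_m}$, set
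$$\check m:=\arg\min_{m\le D}\big\{[y-P_my]^2+(1+1/\lambda)^2\pi_m^2\big\},\qquad \check\mu:=P_{\check m}y .$$

\begin{lem}\label{lem:pilot}
Let $u$ be Gaussian and $r:=\min_{m\le D}(\beta_m+V_m)$. There is a random variable $\zeta\ge0$ such that
$$|\check\mu-\mu|\le(1+\lambda)\zeta+16\sqrt{sr}/\lambda,\qquad \PP\big(\zeta>(s+1)(5+z)\big)\le e^{-z^2/2}\quad(z\ge0).$$
\end{lem}

The term $\zeta$ contributes about $\kappa$ to this risk bound, which is too much when $r$ is small. We therefore test whether a fixed model of small variance suffices. Let
$$\zeta_0:=(s+1)\big(5+(1+\lambda)\sqrt\ell\big),\qquad T:=(1+\lambda)\zeta_0+19s/\lambda,\qquad q:=\max\{m\le D:V_m\le s\}.$$
Define $\widetilde\mu:=\widehat\mu_q$ if $q$ exists and
\begin{equation}\label{test}
|\widehat\mu_q-\check\mu|\le T\qquad\text{and}\qquad|\widehat\mu_q-\widehat\mu_m|\le2\sqrt{sV_m}\quad\text{for all }m>q\text{ with }V_m\le2T .
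\end{equation}
Otherwise define $\widetilde\mu:=\check\mu$. Let $\widetilde b\in S_D$ be the corresponding function.

\begin{thm}\label{thm:B}
Let $u$ be Gaussian and $\kappa\ge e$. There is a numerical constant $C$ such that, for all $\mu$,
$$\EX|\widetilde\mu-\mu|^2\le\Big(\frac12+\frac C{(\log\kappa)^{1/8}}\Big)\sqrt{\kappa\log\kappa}\;\min_{m\le D}(\beta_m+V_m).$$
In model \eqref{model}, $\E\|\widetilde b-b\|_{n,J}^2$ is therefore at most the same factor times $\cB(b)$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Let $m$ attain the minimum $r\ge1$. Since $1/\lambda=\lambda\ell^{1/4}$ and $T\le(1+C\lambda)s\sqrt\ell$, it is enough to prove that
\begin{equation}\label{goal}
\big(\EX|\widetilde\mu-\mu|^2\big)^{1/2}\le\sqrt{Tr/2}+C\sqrt{sr}/\lambda .
\end{equation}
The last assertion then follows by integration, as $\omega^2\E\beta_k\le\inf_{t\in S_k}\|b-t\|_f^2$ for each $k$. If $m\le q$, then $\beta_q\le r$, and \eqref{risk} and \eqref{basic} give
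\begin{equation}\label{small}
\EX|\widehat\mu_q-\mu|^2\le(1+\sqrt s)^2r+s\le5sr .
\end{equation}

\emph{Case $r\le s$.} Then $q$ exists and $m\le q$. Let $\mathcal E$ be the event that $|\Pi_ku|\le\frac12\sqrt{sV_k}$ for all $k$ with $V_k\le2T$. There are at most $2T$ such $k$. The variable $|\Pi_ku|$ is a $\sqrt{V_k}$-Lipschitz function of $(\xi_1,\dots,\xi_k)$, with mean at most $\sqrt{V_k}$. By (A1),
$$\PP(\mathcal E^c)\le2T\exp\big(-(\sqrt s/2-1)_+^2/2\big)\le C\kappa^{-2}.$$
On $\mathcal E$, \eqref{basic} gives $|\widehat\mu_q-\mu|\le3s$. It also gives, for $k>q$ with $V_k\le2T$,
$$|\widehat\mu_q-\widehat\mu_k|\le\sqrt{V_k\beta_q}+\sqrt{sV_k}\le2\sqrt{sV_k}.$$
By Lemma \ref{lem:pilot}, \eqref{test} therefore holds on $\mathcal E\cap\{\zeta\le\zeta_0\}$. Integrating the tail bound for $\zeta$, we obtain
$$\EX\big[\zeta^2\mathbf 1_{\{\text{\eqref{test} fails}\}}\big]\le\zeta_0^2\,\PP(\mathcal E^c)+\EX\big[\zeta^2\mathbf 1_{\{\zeta>\zeta_0\}}\big]\le C\kappa\ell\,\kappa^{-1/2-\lambda}=Cs\,\ell e^{-\ell^{7/8}}\le Cs .$$
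With \eqref{small} and Lemma \ref{lem:pilot}, the risk is at most $Csr/\lambda^2$.

\emph{Case $r>s$.} Now $\|\zeta\|_2\le Cs\le C\sqrt{sr}$, so $\EX|\check\mu-\mu|^2\le Csr/\lambda^2$. It remains to bound $|\widehat\mu_q-\mu|$ when $q$ exists and \eqref{test} holds. If $r\ge2T$, the first condition in \eqref{test} gives
$$|\widehat\mu_q-\mu|\le T+|\check\mu-\mu|\le\sqrt{Tr/2}+|\check\mu-\mu| .$$
If $r<2T$ and $m\le q$, we use \eqref{small}. If $r<2T$ and $m>q$, the second condition applies to $m$. With \eqref{basic}, it gives
$$|\widehat\mu_q-\mu|\le2\sqrt{sV_m}+\sqrt{\beta_mV_m}+\sqrt{\beta_m}+|\Pi_mu|\le\frac r2+3\sqrt{sr}+|\Pi_mu| .$$
Here $r/2\le\sqrt{Tr/2}$ and $\EX|\Pi_mu|^2\le r$. This proves \eqref{goal} in all cases.
\end{proof}

\subsection{Matching the oracle}

\begin{ass}\label{ass:mom}
We have $u=\mathbf A\epsilon$ for a deterministic matrix $\mathbf A$. The coordinates of $\epsilon$ are independent and centered, with variance $1$ and eighth moment at most $\mathfrak m$.
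\end{ass}

In model \eqref{model} this holds as soon as $\E\varepsilon_{1,1}^8\le\mathfrak m\sigma^8$. As in \citet{BD} and \citet{Hansen}, we use monotone weights:
$$\mathcal W:=\{w:1\ge w_1\ge\dots\ge w_D\ge0\},\qquad \widehat\mu_w:=\sum_{k\le D}w_ky_ke_k .$$
In this subsection $\lambda:=s^{-1/7}/10$. Let $\widehat w$ be the minimizer of least norm, over $\mathcal W$, of the convex criterion
\begin{equation}\label{crit}
|y-\widehat\mu_w|^2+2\sum_ka_k^2w_k+s\sum_k\Big\{(1-w_k)^2(y_k^2-1)+a_k^2w_k^2+8\lambda a_k^2w_k\Big\}.
\end{equation}
The first two terms form a Mallows criterion for the unweighted loss \citep[compare][]{LOY}. Apart from the small term in $\lambda$, the last sum estimates the squared bias in the \emph{weighted} norm plus the variance in the \emph{unweighted} norm. It is given the weight $\sqrt\kappa$.

\begin{thm}\label{thm:O}
Under Assumption \ref{ass:mom}, there is a constant $C$ depending only on $\mathfrak m$ such that, for all $\mu$,
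$$\EX|\widehat\mu_{\widehat w}-\mu|^2\le\Big(\frac{\sqrt\kappa}4+C\kappa^{3/7}\Big)\min_{m\le D}\EX|\widehat\mu_m-\mu|^2 .$$
In model \eqref{model}, the risk of the corresponding function is therefore at most the same factor times $\cO(b)$.
\end{thm}

Define $\eta_k:=\langle u,e_k\rangle/(sa_k)$. These variables are centered, with variance at most $1$. The proof relies on the following bound.

\begin{lem}\label{lem:noise}
Let Assumption \ref{ass:mom} hold, let $I$ be an interval of indices, and let $(\Xi_k,c_k)$ be one of
$$(a_k\eta_k\xi_k-a_k^2/s,\ a_k^2),\qquad(\xi_k^2-1,\ a_k^2),\qquad(\theta_k\xi_k,\ \theta_k^2).$$
Let $H^\circ$ be the supremum of $|\sum_{k\in I}z_k\Xi_k|-\lambda\sum_{k\in I}z_kc_k$ over all monotone $z\colon I\to[0,1]$. Then $H^\circ\ge0$ and $\|H^\circ\|_{3/2}\le C/\lambda$, where $C$ depends only on $\mathfrak m$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:O}]
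Fix $m$ and write $w=\widehat w$. Set $x:=\widehat\mu_m-\mu$ and $r:=\EX|x|^2$. By \eqref{risk},
\begin{equation}\label{r}
r\ge V_m+\sum_{k>m}\theta_k^2\ge1 .
\end{equation}
Let $\nu_k:=w_k-\mathbf 1_{\{k\le m\}}$, $z_k:=|\nu_k|$, and
$$\Delta:=\widehat\mu_w-\widehat\mu_m=\sum_k\nu_ky_ke_k,\qquad \Theta:=\sum_{k\le m}z_k^2\theta_k^2+\sum_{k>m}z_ka_k^2 .$$

\emph{Step 1: the first-order condition.} The derivative of \eqref{crit} at $w$ in the direction $-\nu$ is nonnegative. We have $y-\widehat\mu_w=u-x-\Delta$ and $\langle u,\Delta\rangle=s\sum_k\nu_ka_k\eta_ky_k$. Substituting $y_k=\theta_k+\xi_k$ gives
\begin{equation}\label{foc}
\frac{|\Delta|^2+\langle x,\Delta\rangle}s\le\sum_k\nu_k\big\{a_k\theta_k\eta_k+(1-w_k)\theta_k^2-a_k^2w_k\big\}+\mathcal R,
\end{equation}
where
$$\mathcal R:=\sum_k\nu_k\Big(a_k\eta_k\xi_k-\frac{a_k^2}s\Big)+\sum_k\nu_k(1-w_k)\big(\xi_k^2-1+2\theta_k\xi_k\big)-4\lambda\sum_k\nu_ka_k^2 .$$
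The coefficient $\nu_k(1-w_k)$ equals $-z_k^2$ for $k\le m$ and $z_k-z_k^2$ for $k>m$. On each of these two ranges, $z_k$ and $z_k^2$ are monotone. Let $H$ be four times the sum of the six variables $H^\circ$ given by Lemma \ref{lem:noise} for these ranges. Then $\|H\|_{3/2}\le C/\lambda$, and by \eqref{r}
\begin{align}
\mathcal R&\le3\lambda\sum_kz_ka_k^2+2\lambda\sum_{k\le m}z_k^2\theta_k^2+4\lambda\sum_{k>m}\theta_k^2-4\lambda\sum_k\nu_ka_k^2+H\nonumber\\
&\le7\lambda r+3\lambda\sum_{k\le m}z_k^2\theta_k^2-\lambda\Theta+H .\label{R}
\end{align}

\emph{Step 2: the constant $1/4$.} The $k$th summand in \eqref{foc} equals $z_kL_k-z_k^2(a_k^2+\theta_k^2)$, where
$$L_k:=a_k(a_k-\theta_k\eta_k)\quad(k\le m),\qquad L_k:=\theta_k(\theta_k+a_k\eta_k)\quad(k>m).$$
Let $Z:=\sum_kL_k^2/(a_k^2+\theta_k^2)$. Since $\eta_k$ is centered with variance at most $1$, the $k$th term of $Z$ has mean at most $a_k^2$ for $k\le m$, and at most $\theta_k^2$ for $k>m$. The term itself is at most $1+\eta_k^2$ times that bound. By \eqref{r} and (A3), $\EX Z\le r$ and $\|Z\|_2\le Cr$. Insert \eqref{R} in \eqref{foc}, and maximize $z_kL_k-(1-3\lambda)z_k^2(a_k^2+\theta_k^2)$ over $z_k\in\Rz$. This yields
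\begin{equation}\label{key}
|\Delta|^2+\langle x,\Delta\rangle+s\lambda\Theta\le sU,\qquad U:=\frac Z{4(1-3\lambda)}+7\lambda r+H .
\end{equation}

\emph{Step 3: the case $r\ge\lambda^{-2}$.} Here $\EX U\le(\frac14+C\lambda)r$. The error $\mathbf d:=\widehat\mu_w-\mu=\Delta+x$ satisfies $|\mathbf d|^2\le sU+|\mathbf d|\,|x|$ by \eqref{key}. Hence $|\mathbf d|\le\sqrt{sU}+|x|$, and
$$\EX|\mathbf d|^2\le\big(\sqrt{s\,\EX U}+\sqrt r\big)^2\le\big(s/4+Cs^{6/7}\big)r .$$

\emph{Step 4: the case $r<\lambda^{-2}$.} Let $G:=U+|x|^2+r$. The variable $|\Pi_mu|^2$ is a sum of squares of linear forms in $\epsilon$, so (A3) gives $\|\,|x|^2\|_2\le Cr$. Thus $\|G\|_{3/2}\le C(r+1/\lambda)$. From \eqref{key} we get
$$|\Delta|^2\le2sG,\qquad \Theta\le G/\lambda .$$
We also have $\sum_kz_ka_k^2\le\Theta+r$ and $\sum_kz_k\xi_k^2\le2\sum_kz_ka_k^2+H$. By the triangle inequality and \eqref{r},
$$|\Delta|\le\sum_kz_ka_k(|\theta_k|+|\xi_k|)\le\frac{\Theta+r}2+\frac12\sum_kz_k(a_k^2+\xi_k^2)\le2(\Theta+r)+H\le\frac{4G}\lambda .$$
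Multiplying the two bounds on $|\Delta|$ and using $1\le r<\lambda^{-2}$, we find
$$\EX|\Delta|^2\le C\sqrt s\,\lambda^{-1}(r+1/\lambda)^{3/2}\le C\sqrt s\,\lambda^{-5/2}\,r\le Cs^{6/7}r .$$
Hence $\EX|\widehat\mu_w-\mu|^2\le Cs^{6/7}r$. Since $s^{6/7}=\kappa^{3/7}$ and $m$ was arbitrary, the theorem follows.
\end{proof}

Combining the three theorems gives the announced constants.

\begin{cor}
Let Assumption \ref{ass} hold. For Gaussian errors, $C_\cB\asymp\sqrt{n\log n}$ and $C_\cO\asymp\sqrt n$. In case (T), moreover,
$$C_\cB\sim\frac12\sqrt{\frac{\rho\,n\log n}{1-\rho}}\quad\text{for Gaussian errors},\qquad
C_\cO\sim\frac14\sqrt{\frac{\rho\,n}{1-\rho}}\quad\text{for $J=1$ and errors $\pm\sigma$}.$$
\end{cor}

We do not determine the exact constant of $C_\cO$ for Gaussian errors, nor the exact constants in case (H). The results concern the worst case over $b$, and the least favorable functions depend on $n$ and $J$. They are compatible with the good performance observed by \citet{CN} on fixed test functions.

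\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:bases}}

Write $t\in S_m$ as $t=\alpha g_m+t'$, with $t'\in S_m$ orthogonal to $g_m$ in $\mathbb L^2(f)$. Then $\int t'f=\int t'g_mf=0$ and $\int g_mf=\|g_m\|_f^2=1-d_m^2$. Therefore
\begin{equation}\label{var}
\Var t(X_{1,1})=d_m^2\|\alpha g_m\|_f^2+\|t'\|_f^2 .
\end{equation}
When $0<d_m<1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{K}
K_m\le\frac{\|g_m\|_\infty^2}{d_m^2(1-d_m^2)}+\Lambda_m,\qquad \Lambda_m:=\sup_{t\in S_m\setminus\{0\}}\frac{\|t\|_\infty^2}{\|t\|_f^2}.
\end{equation}

\emph{Case (T).} The functions $\psi_k(\cos\vartheta):=2\sin(k\vartheta)/\sqrt{\pi\sin\vartheta}$, $k\ge1$, form an orthonormal basis of $\mathbb L^2(f)$, and the first $m$ of them span $S_m$. As $\sin^2(k\vartheta)\le k\sin\vartheta$, we have $\psi_k^2\le4k/\pi$ and $\Lambda_m\le Cm^2$. The coefficients of the function $1$ are
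$$I_k:=\pi^{-1/2}\int_0^\pi\sqrt{\sin\vartheta}\,\sin(k\vartheta)\,d\vartheta .$$
They vanish for even $k$, and $I_1>0$. Integrating the derivative of $\sin^{3/2}\vartheta\,\sin((k+1)\vartheta)$ over $[0,\pi]$ gives $\frac34(I_{k+2}+I_k)+\frac{k+1}2(I_{k+2}-I_k)=0$. So, for odd $k$,
$$\frac{I_{k+2}}{I_k}=\frac{2k-1}{2k+5}=\Big(\frac k{k+2}\Big)^{3/2}\big(1+O(k^{-2})\big).$$
It follows that $I_k\sim ck^{-3/2}$ along odd $k$. Hence $0<d_m<1$, $d_m^2=\sum_{k>m}I_k^2\sim cm^{-2}$, and $\|g_m\|_\infty\le C\sum_{k\le m}1/k$. With \eqref{K}, this proves the three bounds. Since $d_{m+1}/d_m\to1$, we can choose $m(\delta)$ with $d_m^{-2}\sim\delta$.

\emph{Case (H).} Let $\mathsf H_k$, $k\ge0$, be the Hermite polynomials, orthonormal for $\mathcal N(0,1)$. The functions $\psi_k(x):=3^{1/4}\mathsf H_k(\sqrt3x)e^{-x^2/2}$ form an orthonormal basis of $\mathbb L^2(f)$, and $\psi_0,\dots,\psi_{m-1}$ span $S_m$. The coefficients of $1$ are $I_k=3^{1/4}2^{-1/2}\,\E\mathsf H_k(W)$, with $W\sim\mathcal N(0,3/2)$. The generating function gives $\sum_k\E\mathsf H_k(W)z^k/\sqrt{k!}=e^{z^2/4}$. Thus $I_k=0$ for odd $k$, and
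$$I_{2l}^2=\frac{\sqrt3}2\binom{2l}l16^{-l}\sim c\,4^{-l}l^{-1/2}.$$
Hence $0<d_m<1$, $d_m^2\asymp2^{-m}m^{-1/2}$, and $d_{2l+2}^2/d_{2l}^2\to1/4$. Mehler's formula $\sum_k2^{-k}\mathsf H_k^2(z)=\frac2{\sqrt3}e^{z^2/3}$ shows that $\sum_k2^{-k}\psi_k^2=2$. It follows that $\Lambda_m\le2^m$ and $\|g_m\|_\infty^2\le2\sum_{k<m}2^kI_k^2\le Cm$. With \eqref{K}, this proves the three bounds. Finally, we can choose $m(\delta)$ so that $z:=d_m^{-2}/\delta\in[1/2,2+o(1)]$, and then $z+1/z\le5/2+o(1)$. \qed

\subsection{Proof of Lemma \ref{lem:risks}}

Let $\eta:=(\log n)^{-1/4}$, and let $\Omega_m$ be the event that
$$Q(t)\ge(1-1/n)(1-\eta)\Var t(X_{1,1})\quad\text{for all }t\in S_m .$$
We bound $\PP(\Omega_m^c)$ by the averaging argument of \citet{Hoeffding}. Let $\Phi$ be a column of $m$ functions spanning $S_m$, with $\Var\Phi(X_{1,1})=\Id$. Put $\mathbf M(x,x'):=\frac12(\Phi(x)-\Phi(x'))(\Phi(x)-\Phi(x'))^\top$. This matrix has norm at most $2K_m$, and mean $\Id$ at two independent design points. Let $\overline{\mathbf M}$ be the average of $\mathbf M(X_{i,j},X_{i',j})$ over all $j$ and $i\ne i'$. We have
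$$\overline{t^2}_j-\bar t_j^{\,2}=\frac1{2n^2}\sum_{i\ne i'}\big(t(X_{i,j})-t(X_{i',j})\big)^2 .$$
By \eqref{Q}, $\Omega_m$ therefore holds when $\overline{\mathbf M}\succeq(1-\eta)\Id$.

Now $\overline{\mathbf M}$ is the mean, over all choices of $\lfloor n/2\rfloor$ disjoint pairs of individuals, of averages of $p:=J\lfloor n/2\rfloor$ independent matrices. The map $\Tr\exp$ is convex on symmetric matrices, so the bound (A2) holds for $\overline{\mathbf M}$ with $B=2K_m/p$. Taking $z=-\eta$ there, Markov's inequality gives
\begin{equation}\label{Om}
\PP(\Omega_m^c)\le m\exp\Big(\frac{\eta(1-\eta)+e^{-\eta}-1}B\Big)\le m\exp\Big(-\frac{\eta^2p}{4K_m}\Big)\le C\sqrt n\,e^{-c\log^{3/2}n}.
\end{equation}
The last step uses $m\le C\sqrt n$ and $K_m\le Cn/\log^2n$, from Lemma \ref{lem:bases}.

(a) We have $V_m=\Tr(\mathbf G\mathbf Q^{-1})$, where $\mathbf G$ and $\mathbf Q$ are the matrices of $\|\cdot\|_{n,J}^2$ and $Q$ in any basis of $S_m$. Take a basis that is orthonormal in $\mathbb L^2(f)$ and starts with $g_m/\|g_m\|_f$. Then $\E\mathbf G=\Id$. By \eqref{var}, on $\Omega_m$ we have $\mathbf Q\succeq(1-1/n)(1-\eta)\operatorname{diag}(d_m^2,1,\dots,1)$. Hence $\E[V_m\mathbf 1_{\Omega_m}]\le(1+o(1))(d_m^{-2}+m)$. On the complement, use $V_m\le m\kappa$ and \eqref{Om}.

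(b) Since $\E|x|^2=d_m^2$, it suffices to show that $\E|\Pi_1x|^2=o(d_m^2)$. Write $h=h_m$, $\varphi=\varphi_1$, and $Q(\cdot,\cdot)$ for the bilinear form of $Q$. The function $\varphi$ is bounded, so on $\Omega_1$
$$|\Pi_1x|=\frac{|Q(h,\varphi)|}{Q(\varphi)}\|\varphi\|_{n,J}\le\frac CJ\sum_j\big(|\overline{(h\varphi)}_j|+|\bar h_j|\big).$$
We have $\int h\varphi f=0$ and $\int hf=\|h\|_f^2=d_m^2$. Therefore $\E[|\Pi_1x|^2\mathbf 1_{\Omega_1}]\le C(d_m^4+d_m^2/n)=o(d_m^2)$. On $\Omega_1^c$ we use $|\Pi_1x|^2\le\kappa\|h\|_\infty^2\le Cn\log^2n$. By \eqref{Om}, this contributes $o(1/n)=o(d_m^2)$. \qed

\subsection{Proof of Proposition \ref{prop:gls}}

Take $b=\omega\delta h_M$, and let $\delta\to\infty$ with $n$ and $J$ fixed. By the definition of $\widehat m$, $|\widehat\mu_M-\widehat\mu_{\widehat m}|_*^2\le\mathrm{pen}(M)-\mathrm{pen}(\widehat m)$, which stays bounded. Since $g_M\in S_M$, it follows that
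$$(\mu-\widehat\mu_{\widehat m})/\delta\longrightarrow\iota-\Pi_M\iota\quad\text{almost surely}.$$
By \eqref{basic} and Lemma \ref{lem:risks}(a), $\E|\Pi_M\iota|^2\le\E V_M/\kappa$, which tends to zero as $n\to\infty$. Fatou's lemma shows that, for $\delta$ large enough, the risk is at least $(1-o(1))\omega^2\delta^2$. Using model $1$ and Lemma \ref{lem:risks}(b), both benchmarks are then at most $(1+o(1))\omega^2\delta^2d_M^2$. In case (H), fix such a $\delta$ and truncate the constant as in the proof of Theorem \ref{thm:lower}. The risk bound is preserved by monotone convergence as $x_0\to\infty$. The last assertion holds because $d_m/d_{m+1}$ is bounded, by the proof of Lemma \ref{lem:bases}. \qed

\subsection{Proof of Lemma \ref{lem:pilot}}

Let $\chi_m:=[P_mu]$. This is the supremum of $\langle u,x\rangle+s\langle u,x\rangle_*$ over $x\in F_m$ with $[x]\le1$, and any such $x$ satisfies $|x|_*^2\le1/s$. Hence
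$$\EX\chi_m^2\le\frac1s\sum_{k\le m}\EX\big(\langle u,e_k\rangle+s\xi_k\big)^2\le\frac1s\sum_{k\le m}(sa_k+s)^2\le4sV_m .$$
Write $u=\Gamma^{1/2}\mathbf g$ with $\mathbf g$ standard Gaussian. Then $[u]^2\le(\kappa+s)|\mathbf g|^2$, so $\chi_m$ is $(s+1)$-Lipschitz in $\mathbf g$.

For each integer $l\ge1$, apply (A1) to the largest $m$ with $V_m\le ls$, if there is one. Note that $\chi_m$ increases with $m$ and that $\sum_{l\ge1}e^{-l}<1$. So, with probability at least $1-e^{-z^2/2}$, we have for all $m$, with $l=\lceil V_m/s\rceil$,
$$\chi_m\le2s\sqrt l+(s+1)\sqrt{2l+z^2}\le5s\sqrt l+(s+1)z\le\pi_m+(s+1)(5+z).$$
Thus $\zeta:=\max_m(\chi_m-\pi_m)_+$ has the stated tail.

Let $m$ attain $r$, and put $\alpha:=[\mu-P_m\mu]\le\sqrt{2s\beta_m}$. If $\check m\le m$, the definition of $\check m$ gives $[P_my-\check\mu]\le(1+1/\lambda)\pi_m$. Therefore
$$[\check\mu-\mu]\le\alpha+\zeta+(2+1/\lambda)\pi_m .$$
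If $\check m>m$, it gives
$$(1+1/\lambda)^2(\pi_{\check m}^2-\pi_m^2)\le[\check\mu-P_my]^2\le(\alpha+\pi_{\check m}+\zeta)^2 .$$
Hence $\pi_{\check m}\le(1+\lambda)\pi_m+\lambda(\alpha+\zeta)$, and
$$[\check\mu-\mu]\le\alpha+\pi_{\check m}+\zeta\le(1+\lambda)(\alpha+\zeta+\pi_m).$$
Since $\lambda\le1$, in both cases $|\check\mu-\mu|\le(1+\lambda)\zeta+2\alpha+3\pi_m/\lambda\le(1+\lambda)\zeta+16\sqrt{sr}/\lambda$. \qed

\subsection{Proof of Lemma \ref{lem:noise}}

We have $\xi_k=\alpha_k^\top\epsilon$ and $a_k\eta_k=\widetilde\alpha_k^\top\epsilon$, with $\alpha_k:=\mathbf A^\top\Gamma^{-1}e_k$ and $\widetilde\alpha_k:=\mathbf A^\top e_k/s$. Since $\mathbf A\mathbf A^\top=\Gamma$, the $\alpha_k$ are orthonormal, $|\widetilde\alpha_k|\le a_k$, and $\alpha_k^\top\widetilde\alpha_k=a_k^2/s$. So the $\Xi_k$ are centered. For any interval $I'$, the matrices $\sum_{k\in I'}\alpha_k\widetilde\alpha_k^\top$ and $\sum_{k\in I'}\alpha_k\alpha_k^\top$ have squared Frobenius norm at most $\sum_{k\in I'}a_k^2$. By (A3), in all three cases,
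\begin{equation}\label{fourth}
\EX\Big|\sum_{k\in I'}\Xi_k\Big|^4\le C\Big(\sum_{k\in I'}c_k\Big)^2 .
\end{equation}

By symmetry, it suffices to treat nonincreasing $z$. The function to be maximized is convex in $z$. Its supremum is thus attained at $z=0$ or at the indicator of an initial segment $I'$ of $I$. Suppose it exceeds $t>0$. Then there are an initial segment $I'$ and an integer $l\ge0$ such that
$$2^lt\le t+\lambda\sum_{k\in I'}c_k<2^{l+1}t,\qquad\Big|\sum_{k\in I'}\Xi_k\Big|>2^lt .$$
By \eqref{fourth} and (A4), the probability of this event is at most
$$\sum_{l\ge0}C\,\frac{(2^{l+1}t/\lambda)^2}{(2^lt)^4}\le\frac C{(\lambda t)^2}.$$
Integrating this tail gives $\|H^\circ\|_{3/2}\le C/\lambda$. \qed

\section*{Appendix: auxiliary results}

\begin{itemize}
\item[(A1)] \citep[Theorem 5.6]{BLM} If $\mathbf g$ is a standard Gaussian vector and $F$ is $B$-Lipschitz, then $\PP(F(\mathbf g)>\E F(\mathbf g)+Bz)\le e^{-z^2/2}$ for all $z\ge0$.

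\item[(A2)] \citep[Lemmas 3.4 and 5.8]{Tropp} Let $\mathbf M_1,\dots,\mathbf M_p$ be independent symmetric $m\times m$ matrices with $0\preceq\mathbf M_i\preceq B\,\Id$ and $\sum_i\E\mathbf M_i=\Id$. For all $z\in\Rz$,
$$\E\Tr\exp\Big(\frac zB\sum_i\mathbf M_i\Big)\le m\exp\Big(\frac{e^z-1}B\Big).$$

\item[(A3)] \citep[Theorem 2]{Whittle} Let $\epsilon$ be as in Assumption \ref{ass:mom}. For every vector $\alpha$ and matrix $\mathbf B$, we have $\|\alpha^\top\epsilon\|_4\le C|\alpha|$ and $\|\epsilon^\top\mathbf B\epsilon-\Tr\mathbf B\|_4\le C\|\mathbf B\|_F$, where $C$ depends only on $\mathfrak m$.

\item[(A4)] \citep[Theorem 1]{Moricz} Let $\Xi_1,\dots,\Xi_p$ be random variables and $c_1,\dots,c_p\ge0$. If $\E|\sum_{k\in I}\Xi_k|^4\le(\sum_{k\in I}c_k)^2$ for every interval $I$, then $\E\max_{l\le p}|\sum_{k\le l}\Xi_k|^4\le C(\sum_{k\le p}c_k)^2$ for a numerical constant $C$.
\end{itemize}

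\begin{thebibliography}{99}

\bibitem[Bellec(2018)]{Bellec}
Bellec, P.~C. (2018). Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.} 46, 30--59.

\bibitem[Beran and D\"umbgen(1998)]{BD}
Beran, R. and D\"umbgen, L. (1998). Modulation of estimators and confidence sets. \emph{Ann. Statist.} 26, 1826--1856.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Brown and Low(1996)]{BL}
Brown, L.~D. and Low, M.~G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.

\bibitem[Comte and Neubert(2026)]{CN}
Comte, F. and Neubert, B. (2026). Adaptive nonparametric regression from repeated measurements under common noise. arXiv:2606.30000.

\bibitem[Dalalyan and Salmon(2012)]{DS}
Dalalyan, A.~S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. \emph{Ann. Statist.} 40, 2327--2355.

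\bibitem[Hansen(2007)]{Hansen}
Hansen, B.~E. (2007). Least squares model averaging. \emph{Econometrica} 75, 1175--1189.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Kneip(1994)]{Kneip}
Kneip, A. (1994). Ordered linear smoothers. \emph{Ann. Statist.} 22, 835--866.

\bibitem[Lepski(1990)]{Lepski}
Lepski, O.~V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

\bibitem[Liu et~al.(2016)]{LOY}
Liu, Q., Okui, R. and Yoshimura, A. (2016). Generalized least squares model averaging. \emph{Econometric Rev.} 35, 1692--1752.

\bibitem[M\'oricz(1976)]{Moricz}
M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers. \emph{Z. Wahrsch. Verw. Gebiete} 35, 299--314.

\bibitem[Peng(2026)]{Peng}
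Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

\bibitem[Spokoiny and Willrich(2015)]{SW}
Spokoiny, V. and Willrich, N. (2015). Bootstrap tuning in ordered model selection. arXiv:1507.05034.

\bibitem[Tropp(2012)]{Tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

\bibitem[Whittle(1960)]{Whittle}
Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory Probab. Appl.} 5, 302--305.

\end{thebibliography}
\end{document}
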